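\documentclass[letterpaper, 11pt, notitlepage]{article}

\usepackage{amsmath, amssymb, amsthm, natbib, fullpage}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mylemma}{Lemma}
\newcommand{\ts}{\theta^{\ast}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Average Coverage of Pivot-Based Confidence Intervals for Arbitrary Functionals of Many Regression Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The studentized score, or pivot, gives a confidence region for the whole parameter of a possibly misspecified model. Profiling it with a one-degree-of-freedom critical value gives an interval for any real function of the parameter, but at a given parameter value this interval can have coverage near zero. We study its average coverage in fixed-design linear regression. The errors are independent and centered, with variances bounded below and fourth moments bounded above, and may be skewed and heteroscedastic. Suppose that the largest leverage tends to zero, and that coverage is averaged over a smooth prior which is diffuse relative to the sampling error. We prove that the limiting coverage of the true value is at least nominal, uniformly over all Borel functionals. Under the same conditions, the sandwich pseudo-posterior is asymptotically calibrated for every Borel functional, even though its credible ellipsoids can have coverage tending to zero. The leverage condition is necessary for this calibration. For balanced designs and fixed product priors with finite Fisher information, both results require only that the number of coefficients be of smaller order than the sample size.
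\end{abstract}

\section{Introduction}

An analyst who fits a parametric model seldom believes all of it. The parameter may remain meaningful when the assumed variances or error distributions are wrong, but the usual standard errors do not. The common remedy is the sandwich estimate of variance \citep{huber1967,white1982}. Together with the delta method, it gives asymptotically correct intervals for smooth functions of a parameter of fixed dimension.

\citet{harmon2015} proposed inverting the studentized score instead. Their pivot avoids substituting an estimate into the variance of the score, and it had better small-sample coverage in their simulations. Their paper leaves three matters unsettled. It treats only the whole parameter vector, although the quantity reported is usually a single function of that vector. It finds that coverage deteriorates with the dimension $p$, and suggests that the cause is the need to estimate on the order of $p^2$ covariances. Finally, it asks whether a pivot can support a pseudo-Bayesian analysis, given that pivots generally fail the coverage criterion of \citet{monahan1992}.

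Each of these matters has its own literature. For nonsmooth functions of the parameter, profile statistics converge to distances from cones and are no longer chi-squared \citep{chernoff1954}. \citet{namkoong2026} develops this theory for empirical likelihood, and \citet{shedden2026} show that profile score intervals can undercover badly near a boundary. The method of \citet{kuchibhotla2024} needs no limiting distribution, but it does need a bound on median bias.

When $p$ grows with the sample size $n$, results that reach $p=o(n)$ typically concern linear functions. \citet{huber1973} showed that all least squares contrasts are asymptotically normal if the largest leverage tends to zero. \citet{mammen1993} and \citet{cattaneo2018} treat linear hypotheses under heteroscedasticity, and \citet{chang2024} obtain regions from coordinatewise studentized scores. General functions are usually handled by approximating the entire distribution of the estimator. In Wasserstein distance this requires $p=o(\sqrt n)$ in general \citep{zhai2018,eldan2020}.

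On the Bayesian side, \citet{muller2013} and \citet{hoff2013} build pseudo-posteriors from the sandwich in fixed dimension. Bernstein--von Mises theorems in growing dimension \citep{ghosal1999} have been extended to $p=o(\sqrt n)$ for several model classes \citep{katsevich2023}, and further when the errors are exactly Gaussian \citep{bontemps2011}. These theorems also approximate an entire distribution, in total variation.

We take up the three matters together, using the criterion of Monahan and Boos: coverage averaged over a prior. Average coverage also has a history in frequentist work \citep{woodroofe1986,armstrong2022}, and Section \ref{sec:norm} shows that the pointwise version of our claim is false. Our main result, Theorem \ref{thm:main}, concerns linear regression with independent centered errors having four moments, vanishing leverages and a diffuse prior. It says that the profiled pivot, with the ordinary normal quantile, has at least nominal limiting average coverage for every Borel function of the coefficients. Nothing is assumed about the smoothness of the function or the bias of its estimate. The theorem also says that the sandwich pseudo-posterior is asymptotically calibrated for every such function. Thus Huber's condition for linear functions suffices, on average, for all functions, and the $p^2$ estimated covariances impose no further restriction. We know of no earlier result of either kind.

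The proof has two main ideas. The first is to condition on the midpoint between the estimate and the truth. This creates a symmetry to which the Gaussian isoperimetric inequality applies. The second is that, under a diffuse prior, a perturbation of the estimate is harmless if its mean square is small in each fixed direction, however large its length may be. For this we combine Kolmogorov's chaining with an integration along segments in the manner of Maurey and Pisier \citep{pisier1986}. The Gaussian coupling that we then need adapts the martingale embedding method of \citet{eldan2020}.

Section \ref{sec:method} defines the procedures. Section \ref{sec:gauss} treats exactly Gaussian estimates and derives a result for general misspecified models of fixed dimension. Section \ref{sec:many} states the main theorem and gives examples, and Section \ref{sec:discuss} discusses its limits. The main theorem is proved in the appendices.

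\section{Profile Pivot Method}\label{sec:method}

Let $l_\theta(y_i,\theta)\in\R^p$ be the score of the $i$th observation under a working model, let $\hat\theta$ be the maximum likelihood estimator, and let $\ts$ be the pseudo-true parameter. Write
\begin{align*}
S(\theta)=\sum_{i=1}^n l_\theta(y_i,\theta),\qquad V(\theta)=\sum_{i=1}^n l_\theta(y_i,\theta)\,l_\theta(y_i,\theta)^T .
\end{align*}
The pivot is $S(\theta)^TV(\theta)^{-1}S(\theta)$. To allow singular $V(\theta)$, we define it as
\begin{align}\label{eq:pivot}
Q(\theta)=\sup_{u\in\R^p}\frac{\{u^TS(\theta)\}^2}{u^TV(\theta)u},\qquad 0/0=0 .
\end{align}
For a real function $f$ and a number $z>0$, put
\begin{align*}
\mathcal R_z=\{\theta:Q(\theta)\le z^2\},\qquad L_z=\inf_{\theta\in\mathcal R_z}f(\theta),\qquad U_z=\sup_{\theta\in\mathcal R_z}f(\theta).
\end{align*}
We call $[L_z,U_z]$ the profile pivot interval. Its nominal level is $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. A 95\% interval therefore uses $z=1.96$ whatever the dimension. For large $p$ the set $\mathcal R_z$ is far too small to be a confidence region for $\ts$.

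We evaluate the interval by drawing $\ts$ from a prior $\pi$, and then drawing the data from a true distribution $P_{\ts}$ whose pseudo-true parameter is $\ts$. The distributions $P_\theta$ are unknown and need not belong to the working model. The symbols $P$ and $E$ refer to this joint experiment, so that
\begin{align*}
P\{f(\ts)\le U_z\}=\int P_\theta\{f(\theta)\le U_z\}\,\pi(d\theta).
\end{align*}
The interval itself does not use $\pi$. Statements about $L_z$ follow from those about $U_z$ on replacing $f$ by $-f$. Suprema of Borel functions over Borel sets are universally measurable, and we complete all probability measures.

The pseudo-Bayesian alternative is to integrate instead of maximizing. Since $Q\le n$ by the Cauchy--Schwarz inequality, $\exp(-Q/2)$ does not vanish at infinity. We therefore evaluate $V$ at $\hat\theta$ for this purpose. In linear regression, with $\pi$ also denoting the prior density, this gives the sandwich pseudo-posterior
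\begin{align}\label{eq:post}
\Pi(d\theta)\propto\pi(\theta)\,N(\hat\theta,\hat\Sigma)(d\theta),
\end{align}
where $\hat\Sigma$ is the sandwich estimate of the variance of $\hat\theta$. If \eqref{eq:post} cannot be normalized, we set $\Pi=N(\hat\theta,\hat\Sigma)$. The check proposed by \citet{monahan1992} is that the posterior distribution function, evaluated at the truth, should be uniformly distributed. For the function $f$, this quantity is
\begin{align}\label{eq:pit}
H_f=\Pi\{\theta:f(\theta)<f(\ts)\}+\zeta\,\Pi\{\theta:f(\theta)=f(\ts)\},
\end{align}
where $\zeta$ is an independent uniform variable on $[0,1]$ that breaks ties.

\section{Gaussian Theory and Example}\label{sec:gauss}

We begin with an estimate $Y=\ts+G$, where $G\sim N(0,I_p)$ is independent of $\ts$. The profile upper limit is then, up to the boundary of the ball, $f^z(Y)$, where
\begin{align*}
f^z(x)=\sup_{|v|<z}f(x+v)
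\end{align*}
and $|\cdot|$ is the Euclidean norm.

\subsection{A Midpoint Inequality}

The Gaussian isoperimetric inequality \citep{sudakov1978,borell1975} states that if $A'$ is the open $z$-neighborhood of a measurable set $A$, then
\begin{align}\label{eq:iso}
\Phi^{-1}\{P(G\in A')\}\ge\Phi^{-1}\{P(G\in A)\}+z .
\end{align}
With $\ts$ held fixed, it concerns the median of $f(Y)$, which can be far from $f(\ts)$. We hold the midpoint of $\ts$ and $Y$ fixed instead.

\begin{mylemma}\label{lem:mid}
For every universally measurable $f:\R^p\to[-\infty,\infty]$, every $m\in\R^p$ and every $z>0$,
\begin{align*}
P\{f(m-G/2)>f^z(m+G/2)\}\le\Phi(-z).
\end{align*}
\end{mylemma}
\begin{proof}
Let $A=\{v:f(m-v/2)>f^z(m+v/2)\}$. Suppose that $v,v'\in A$ and $|v+v'|<2z$. Then $m-v'/2$ is at distance less than $z$ from $m+v/2$, so
\begin{align*}
f(m-v'/2)\le f^z(m+v/2)<f(m-v/2).
\end{align*}
Exchanging $v$ and $v'$ gives the opposite strict inequality, which is impossible. Hence the open $z$-neighborhood $A'$ of $A$ is disjoint from $-A'$. These two sets have the same Gaussian measure, so $P(G\in A')\le1/2$. Now apply \eqref{eq:iso}.
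\end{proof}

Let $\omega(v)=\sup_A|P(\ts+v\in A)-P(\ts\in A)|$ measure the effect of a shift on the prior. If $(D,\Xi)$ is independent of $\ts$ and $0\le\varphi\le1$, then conditioning on $(D,\Xi)$ gives
\begin{align}\label{eq:shift}
|E\varphi(\ts+D,\Xi)-E\varphi(\ts,\Xi)|\le E\omega(D).
\end{align}
Here $D$ and $\Xi$ may depend on each other in any way.

\begin{mythm}\label{thm:gauss}
Let $Y=\ts+G$ as above, let $f:\R^p\to[-\infty,\infty]$ be Borel, and let $z>0$.
\begin{enumerate}
\item[(a)] For every prior, $P\{f(\ts)\le f^z(Y)\}\ge\Phi(z)-E\omega(G/2)$.
\item[(b)] If $\ts\sim N(0,\tau^2I_p)$ with $\tau>0$, then $P\{f(\ts)\le f^{sz}(cY)\}\ge\Phi(z)$, where $c=\tau/\sqrt{1+\tau^2}$ and $s=c\sqrt{2/(1+c)}<1$. Equality holds for nonconstant linear $f$.
\end{enumerate}
\end{mythm}
\begin{proof}
For (a), put $m=\ts+G/2$. The event of noncoverage is $\{f(m-G/2)>f^z(m+G/2)\}$. By \eqref{eq:shift}, replacing $m$ by $\ts$ changes its probability by at most $E\omega(G/2)$. After this replacement, condition on $\ts$ and apply Lemma \ref{lem:mid}.

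For (b), the vectors $\ts$ and $cY$ are jointly normal, each with variance $\tau^2I_p$, and their covariance is $c\tau^2I_p$. Their midpoint is therefore independent of their difference, whose variance is $2\tau^2(1-c)I_p=s^2I_p$. Condition on the midpoint and apply Lemma \ref{lem:mid} to $x\mapsto f(sx)$. For $f(x)=u^Tx$, the coverage is $P\{u^T(\ts-cY)\le sz|u|\}=\Phi(z)$.
\end{proof}

The center $cY$ in (b) lies between the estimate $Y$ and the posterior mean $c^2Y$. This is the variance-matching shrinkage of \citet{louis1984}.

To bound the error in (a), suppose that the prior has a continuously differentiable density with finite Fisher information $\I=\int_{\{\pi>0\}}\nabla\pi\nabla\pi^T/\pi$. Integration along segments and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:fisher}
2\omega(v)=\int|\pi(x+v)-\pi(x)|\,dx\le\int|v^T\nabla\pi(x)|\,dx\le(v^T\I v)^{1/2}.
\end{align}
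The error is then at most $(\tr\I)^{1/2}/4$.

\subsection{Fixed-Dimension Asymptotics}

In the regular misspecified models considered by \citet{harmon2015}, the estimator is asymptotically normal and the pivot region agrees to first order with the sandwich ellipsoid near $\hat\theta$. These two properties suffice to transfer Theorem \ref{thm:gauss}.

\begin{mycor}\label{cor:fixed}
Let $\Theta\subseteq\R^p$ be open, with $p$ fixed, and let $z>0$. Suppose that there is a positive definite Borel function $\Sigma(\theta)$ such that, under $P_\theta$ for each $\theta\in\Theta$,
\begin{enumerate}
\item[(i)] $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N(0,\Sigma(\theta))$;
\item[(ii)] for each $z'<z$, the region $\mathcal R_z$ contains $\{\hat\theta+n^{-1/2}\Sigma(\theta)^{1/2}v:|v|\le z'\}$ with probability tending to one.
\end{enumerate}
Then for every absolutely continuous prior on $\Theta$, we have $\liminf_n\inf_fP\{f(\ts)\le U_z\}\ge\Phi(z)$, where the infimum is over all Borel $f:\Theta\to\R$.
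\end{mycor}
\begin{proof}
Fix $0<\delta<z/2$. Split $\Theta$ into countably many Borel pieces, each with a positive definite matrix $\Sigma_0$ that has two properties for all $\theta$ in the piece. First, $z^2\Sigma(\theta)-(z-\delta)^2\Sigma_0$ is positive definite. Second, $N(0,\Sigma_0^{-1/2}\Sigma(\theta)\Sigma_0^{-1/2})$ is within Prokhorov distance $\delta/2$ of $N(0,I_p)$. By Fatou's lemma we may condition the prior on one piece.

Use the coordinates $\sqrt n\,\Sigma_0^{-1/2}\theta$, and set $f=-\infty$ outside $\Theta$. For each $\theta$ in the piece there is an $n(\theta)$, not depending on $f$, beyond which
\begin{align*}
P_\theta\{f(\theta)>U_z\}\le P_\theta\{f(\theta)>f^{z-\delta}(\hat\theta)\}+\delta\le P\{f(\theta)>f^{z-2\delta}(\theta+G)\}+2\delta .
\end{align*}
The first inequality follows from (ii). The second follows from (i), because $f^{z-2\delta}(x')\le f^{z-\delta}(x)$ when $|x-x'|\le\delta$. Integrate over $\theta$ and apply Theorem \ref{thm:gauss}(a), whose error tends to zero by continuity of translation in $L^1$. The limiting noncoverage is at most $\Phi(2\delta-z)+2\delta$, uniformly in $f$. Let $\delta\to0$.
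\end{proof}

\subsection{The Length of a Mean Vector}\label{sec:norm}

Take $f(\theta)=-|\theta|$, following \citet{stein1959}. The limit $f^z(Y)$ covers $f(\ts)$ exactly when $|Y|-|\ts|\le z$. At $\ts=0$ this has probability $P(\chi^2_p\le z^2)$, which tends to zero as $p$ grows. No pointwise version of Theorem \ref{thm:gauss}(a) is possible.

Now let $\ts\sim N(0,\tau^2I_p)$, with $p\to\infty$ and $(\tr\I)^{1/2}=\sqrt p/\tau\to a<\infty$. Then
\begin{align*}
|Y|-|\ts|=\frac{2G^T\ts+|G|^2}{|Y|+|\ts|}
\end{align*}
converges in distribution to $N(a/2,1)$, and the average coverage tends to $\Phi(z-a/2)$. So the prior must be diffuse in part (a), and the error bound $(\tr\I)^{1/2}/4$ has the correct order.

\section{Many-Parameter Theory and Examples}\label{sec:many}

The proof of Corollary \ref{cor:fixed} absorbs the difference between the estimate and a Gaussian vector into the radius $z$. When $p$ exceeds $\sqrt n$, that difference can be much longer than $z$ under every coupling. We show in this section that the conclusion nevertheless persists in linear regression.

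\subsection{Many-Parameter Asymptotics}

Let $y_i=x_i^T\ts+e_i$ for $i=1,\dots,n$, where the $n\times p$ design $X$ is fixed and has full column rank. The working model has normal errors of constant variance. That variance cancels from the pivot, so we may take $l_\theta(y_i,\theta)=x_i(y_i-x_i^T\theta)$. With $\sigma_i^2=Ee_i^2$ and $B=\sum_i\sigma_i^2x_ix_i^T$, the true and estimated variances of the least squares estimator are
\begin{align*}
\Sigma=(X^TX)^{-1}B(X^TX)^{-1},\qquad\hat\Sigma=(X^TX)^{-1}V(\hat\theta)(X^TX)^{-1}.
\end{align*}
Let $h_{ij}$ be the entries of the hat matrix and let $h=\max_ih_{ii}$. The dimension, design, error distributions and prior may all change with $n$. We use three conditions.
\begin{enumerate}
\item[(C1)] The errors are independent of one another and of $\ts$. For some $s=s_n>0$ and a fixed $K$, they satisfy $Ee_i=0$, $Ee_i^2\ge s^2$ and $Ee_i^4\le Ks^4$.
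\item[(C2)] The largest leverage $h$ tends to zero.
\item[(C3)] The prior has a continuously differentiable density with finite Fisher information $\I$, and $\rho^2=\tr(\Sigma\I)$ tends to zero.
\end{enumerate}
For example, let $s=1$, and suppose that the design is balanced in the sense that $X^TX/n$ has eigenvalues bounded away from zero and $\max_i|x_i|^2=O(p)$. Let the coefficients be drawn independently from a fixed continuously differentiable density with finite Fisher information. Then $h$ and $\rho^2$ are both $O(p/n)$, and (C2) and (C3) hold whenever $p=o(n)$.

\begin{mythm}\label{thm:main}
Assume (C1) and (C3), and let $f$ range over all Borel functions from $\R^p$ to $\R$.
\begin{enumerate}
\item[(a)] If (C2) holds, then for every $z>0$,
\begin{align*}
\liminf_{n\to\infty}\,\inf_fP\{f(\ts)\le U_z\}&\ge\Phi(z),\\
\liminf_{n\to\infty}\,\inf_fP\{L_z\le f(\ts)\le U_z\}&\ge2\Phi(z)-1 .
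\end{align*}
\item[(b)] If (C2) holds, then the pseudo-posterior \eqref{eq:post} satisfies
\begin{align*}
\sup_f\,\sup_{0\le t\le1}|P(H_f\le t)-t|\to0 .
\end{align*}
\item[(c)] For every sequence of designs violating (C2), there are errors satisfying (C1) with $K=6$, and linear functions $f$, for which the conclusion of (b) fails.
\end{enumerate}
\end{mythm}
\begin{proof}
See Appendix \ref{app:reg}.
\end{proof}

The conditions do not imply that $\hat\Sigma$ is consistent in operator norm, or even that it is invertible. The proof uses only its accuracy in each fixed direction. This suffices because the directions that matter for $f$ are determined by the location of $\hat\theta$, and under (C3) that location is nearly independent of the errors.

\subsection{Linear Functionals}

A lower bound on coverage is useful only if the interval is not too long. Let $\hat e_{\max}$ be the largest absolute residual, and suppose that $z\sqrt h\le1/2$. Take $\theta\in\mathcal R_z$ and put $w=\theta-\hat\theta$. We have $S(\theta)=-X^TXw$ and $|x_i^Tw|\le\sqrt h\,|Xw|$. By \eqref{eq:pivot} and the triangle inequality, for every $u$,
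\begin{align*}
|u^TX^TXw|\le z\{u^TV(\hat\theta)u\}^{1/2}+z\sqrt h\,|Xw|\,|Xu| .
\end{align*}
The choice $u=w$ gives $|Xw|\le2z\hat e_{\max}$, so $\mathcal R_z$ is bounded. The choice $u=(X^TX)^{-1}c$ then gives
\begin{align*}
|c^T(\theta-\hat\theta)|\le z(c^T\hat\Sigma c)^{1/2}+2z^2\sqrt h\,\hat e_{\max}\{c^T(X^TX)^{-1}c\}^{1/2}.
\end{align*}
The first term is the half-width of the sandwich interval. The second is negligible relative to $(c^T\Sigma c)^{1/2}$ if $\sqrt h\,\hat e_{\max}/s\to0$ in probability, as happens when the $e_i/s$ are uniformly sub-Gaussian and $h\log n\to0$. In that case profiling the pivot loses no first-order efficiency for linear functions.

\subsection{Many Groups}

Consider $p$ groups of $m$ observations, with one mean for each group and standard normal errors. Then $h=1/m$. The statistic $(\hat\theta-\ts)^T\hat\Sigma^{-1}(\hat\theta-\ts)$ is a sum of $p$ independent copies of $m\chi_1^2/\chi^2_{m-1}$, with numerator and denominator independent. Each has mean $m/(m-3)$, and the variances are bounded for $m\ge6$. The statistic is therefore at least $p+3p/m-O_P(\sqrt p)$, whereas a fixed quantile of $\chi^2_p$ is $p+O(\sqrt p)$.

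Suppose that $p/n\to0$ and $p/n^{2/3}\to\infty$, and take any prior satisfying (C3). The 95\% sandwich ellipsoid then has coverage tending to zero, while its probability under $\Pi$ tends to $0.95$ by Lemma \ref{lem:prior}. Thus $\Pi$ is not close in total variation to the true posterior, and Theorem \ref{thm:main}(b) cannot be deduced from such an approximation. Yet $\Pi$ passes the uniformity check for every function of $\theta$. The ellipsoid escapes the theorem because it is defined by a function of both the parameter and the data. The importance of such test quantities in checking calibration has been stressed by \citet{modrak2022}.

\section{Discussion}\label{sec:discuss}

Under conditions (C1)--(C3), the pivot gives intervals for every real function of the regression coefficients, with the usual normal quantile and at least nominal limiting average coverage. Its plug-in version gives a pseudo-posterior that is calibrated for every such function. For this kind of inference the dimension enters only through the leverages and the diffuseness of the prior.

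The results have limits. They concern averages, and Section \ref{sec:norm} shows that coverage at particular parameter values can be poor. Theorem \ref{thm:main} assumes a correct linear mean and error distributions that do not depend on $\ts$; general misspecification is covered only in fixed dimension. The theorem is asymptotic, and we have not studied small-sample accuracy. Computing $U_z$ may also be difficult when $f$ is irregular.

Two extensions seem natural. One is to vector-valued $f$, where Lemma \ref{lem:mid} does not apply because its proof uses the ordering of the real line. The other is to informative priors. Theorem \ref{thm:gauss}(b) shows that a suitable shrinkage restores the inequality exactly in the Gaussian case, and we do not know how generally this can be done.

\appendix
\section{Results for Diffuse Priors}

In this appendix $\ts$ has a continuously differentiable density $\pi$, and the coordinates are standardized so that $\rho^2=\tr\I$. For a random vector $W$, define the norm
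\begin{align*}
\|W\|=\sup_{|u|=1}\{E(u^TW)^2\}^{1/2}.
\end{align*}
Since $E(D^T\I D)\le\rho^2\|D\|^2$, inequalities \eqref{eq:shift} and \eqref{eq:fisher} give
\begin{align}\label{eq:swap}
|E\varphi(\ts+D,\Xi)-E\varphi(\ts,\Xi)|\le\rho\|D\|
\end{align}
whenever $0\le\varphi\le1$ and $(D,\Xi)$ is independent of $\ts$. We describe a use of \eqref{eq:swap} as \emph{replacing} $\ts+D$ by $\ts$.

Fix a Borel function $f:\R^p\to\R$. For a positive semidefinite matrix $M$, write $\gamma_{x,M}$ for the measure $N(x,M)$, and put
\begin{align*}
F_{x,M}(t)=\gamma_{x,M}\{f\le t\},\qquad f^r_M(x)=\sup_{|v|<r}f(x+M^{1/2}v).
\end{align*}
Note that $(f^r_M)^{r'}_M=f_M^{r+r'}$. We write $d(F,F')=\sup_t|F(t)-F'(t)|$, and $\preceq$ for the positive semidefinite order. The letters $G,G_1,G_2$ denote standard normal vectors.

\begin{mylemma}\label{lem:step}
Let $(D,M,G)$ be independent of $\ts$, with $0\preceq M\preceq I$ and $G$ independent of $M$. Let $g$ be either $f$ or $f_M^{r'}$ for some $r'>0$. Then for $r,\sigma>0$,
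\begin{align*}
P\{g(\ts+D)>g_M^r(\ts+D+\sigma M^{1/2}G)\}\le\Phi(-r/\sigma)+\rho(\|D\|+\sigma).
\end{align*}
\end{mylemma}
\begin{proof}
The event is determined by $M$, $G$ and the midpoint $\ts+D+\sigma M^{1/2}G/2$. Replace the midpoint by $\ts$, and condition on $\ts$ and $M$. Apply Lemma \ref{lem:mid} to the function $v\mapsto g(\ts+\sigma M^{1/2}v)$, with $m=0$ and $z=r/\sigma$.
\end{proof}

The next lemma is the reason that the dimension plays no role. Its bound involves $\|W\|$, although $|W|$ may be of order $\sqrt p\,\|W\|$.

\begin{mylemma}\label{lem:stable}
If $W$ is independent of $\ts$ and $\sigma>0$, then
\begin{align*}
E\,d(F_{\ts+W,\sigma^2I},F_{\ts,\sigma^2I})\le(\rho+7/\sigma)\|W\| .
\end{align*}
\end{mylemma}
\begin{proof}
Write $F_x=F_{x,\sigma^2I}$. The function $F_x(t)$ is smooth in $x$, with gradient
\begin{align*}
\nabla F_x(t)=\sigma^{-1}E[G\,1\{f(x+\sigma G)\le t\}].
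\end{align*}
Put $\Lambda(x,w)=\sup_t|w^T\nabla F_x(t)|$. We first show that, for each fixed $x$,
\begin{align}\label{eq:chain}
E\Lambda(x,W)\le7\|W\|/\sigma .
\end{align}
Let $T=f(x+\sigma G)$ and $U=(1-\zeta)F_x(T-)+\zeta F_x(T)$, with $\zeta$ uniform and independent of $G$. Then $U$ is uniform, and $\{T\le t\}=\{U<F_x(t)\}$ up to a null set. For an interval $J\subseteq[0,1)$ of length $\ell$, let $b_J=E[G\,1\{U\in J\}]$. H\"older's inequality, applied in the direction of $b_J$, gives $|b_J|\le3^{1/4}\ell^{3/4}$.

Let $\mathcal D_k$ be the collection of the $2^k$ dyadic intervals of length $2^{-k}$. Every interval $[0,a)$ with $a\le1$ is a disjoint union of at most one member of each $\mathcal D_k$, $k\ge1$. Therefore
\begin{align*}
\sigma\Lambda(x,w)\le\sum_{k\ge1}\Big\{\sum_{J\in\mathcal D_k}(w^Tb_J)^2\Big\}^{1/2}.
\end{align*}
At $w=W$, the expectation of the right side is at most $3^{1/4}\|W\|\sum_{k\ge1}2^{k/2}2^{-3k/4}\le7\|W\|$. This proves \eqref{eq:chain}.

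Next let $\pi_0(x,w)=\min_{0\le a\le1}\pi(x+aw)$. Since $\pi(x)-\pi_0(x,w)\le\int_0^1|w^T\nabla\pi(x+aw)|\,da$, inequality \eqref{eq:fisher} gives $\int\{\pi(x)-\pi_0(x,w)\}\,dx\le(w^T\I w)^{1/2}$. The distance $d(F_{x+w},F_x)$ is at most one, and also at most $\int_0^1\Lambda(x+aw,w)\,da$. Use the first bound against $\pi-\pi_0$ and the second against $\pi_0$:
\begin{align*}
\int d(F_{x+w},F_x)\,\pi(x)\,dx&\le(w^T\I w)^{1/2}+\int_0^1\!\!\int\Lambda(x+aw,w)\,\pi(x+aw)\,dx\,da\\
&=(w^T\I w)^{1/2}+\int\Lambda(x,w)\,\pi(x)\,dx .
\end{align*}
Set $w=W$, take expectations and apply \eqref{eq:chain}.
\end{proof}

The following lemma allows the estimated variance to be too small, or even zero, in a few random directions.

\begin{mylemma}\label{lem:thin}
Let $M$ be random and independent of $G$, with $0\preceq M\preceq I$. Put $R=I-M$, and suppose that $ER\preceq\epsilon^2I$. For every $x$, every $\sigma>0$ and every Borel set $A$,
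\begin{align*}
E\big\{\gamma_{x+\sigma R^{1/2}G,\,\sigma^2M}(A)-\gamma_{x,\sigma^2I}(A)\big\}^2\le\epsilon^2/4 .
\end{align*}
\end{mylemma}
\begin{proof}
Expand $\varphi(v)=1_A(x+\sigma v)$ in Hermite polynomials. Represent its component of degree $k$ by a symmetric tensor $\varphi_k\in(\R^p)^{\otimes k}$, normalized so that $\sum_{k\ge1}|\varphi_k|^2=\Var\varphi(G)\le1/4$. These tensors do not depend on $M$.

For fixed $M$, the first probability in the statement is $E\{\varphi(R^{1/2}G+M^{1/2}G_1)\mid G\}$, with $G_1$ independent of $G$. Its mean is $\gamma_{x,\sigma^2I}(A)$. By Mehler's formula, applied along the eigenvectors of $R$, its component of degree $k$ is $(R^{1/2})^{\otimes k}\varphi_k$ \citep[Chapter 4]{janson1997}. Its variance is therefore
\begin{align*}
\sum_{k\ge1}\langle\varphi_k,R^{\otimes k}\varphi_k\rangle\le\sum_{k\ge1}\langle\varphi_k,(R\otimes I^{\otimes(k-1)})\varphi_k\rangle .
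\end{align*}
The right side is linear in $R$, and its expectation is at most $\epsilon^2\sum_{k\ge1}|\varphi_k|^2$.
\end{proof}

\begin{mylemma}\label{lem:prior}
Let $(\xi,\hat M)$ be independent of $\ts$, with $\hat M\succeq0$ and $E\hat M\preceq c^2I$. Put $Y=\ts+\xi$, and let $\Pi$ be defined by \eqref{eq:post} with $(Y,\hat M)$ in place of $(\hat\theta,\hat\Sigma)$. The expected total variation distance between $\Pi$ and $\gamma_{Y,\hat M}$ is at most $\rho(\|\xi\|+c)$.
\end{mylemma}
\begin{proof}
The distance is a function of $(Y,\hat M)$ with values in $[0,1]$, so we may replace $Y$ by $\ts$ at cost $\rho\|\xi\|$. Reweighting a probability measure by a function $\ell\ge0$ and normalizing moves it by at most the mean of $|\ell-1|$. Apply this with $\ell(\theta)=\pi(\theta)/\pi(\ts)$. With $D=\hat M^{1/2}G$ and $G$ independent of everything else, the expected distance is at most
\begin{align*}
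E\int|\pi(x+D)-\pi(x)|\,dx\le\rho\|D\|\le\rho c
\end{align*}
by \eqref{eq:fisher}.
\end{proof}

For the last two lemmas of this appendix, let $(\xi,Z,\hat M)$ be independent of $\ts$, with $Z\sim N(0,I)$ and $\hat M\succeq0$. The three components may be dependent. Suppose that
\begin{align}\label{eq:A}
\|\xi-Z\|\le\epsilon,\qquad\sup_{|u|=1}E|(\hat M-I)u|\le\epsilon^2,\qquad\rho\le\epsilon .
\end{align}
Put $Y=\ts+\xi$. Obtain $M$ from $\hat M$ by reducing to one each eigenvalue that exceeds one, and put $R=I-M$ and $R_+=\hat M-M$. The matrix $R+R_+$ is the absolute value of $\hat M-I$, so $u^T(R+R_+)u\le|(\hat M-I)u|$ for unit $u$. Hence
\begin{align*}
ER\preceq\epsilon^2I,\qquad ER_+\preceq\epsilon^2I .
\end{align*}
In these lemmas, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in $p$, $f$ and the distributions involved. The vectors $G,G_1,G_2$ are independent of one another and of everything else.

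\begin{mylemma}\label{lem:profile}
Under \eqref{eq:A}, for each fixed $z>0$, we have $P\{f(\ts)>f_M^z(Y)\}\le\Phi(-z)+o(1)$.
\end{mylemma}
\begin{proof}
Fix $0<z_0<z$, $0<\delta<1/2$ and $0<\sigma<1$. Write $F_x=F_{x,\sigma^2I}$, and define the real Borel function $q(x)=\inf\{t:F_x(t)\ge1-\delta\}$. It satisfies
\begin{align}\label{eq:q}
F_x(q(x))\ge1-\delta,\qquad\gamma_{x,\sigma^2I}\{f\ge q(x)\}\ge\delta .
\end{align}
Put $W=\xi-Z-\sigma R^{1/2}G_2$, so that $\|W\|\le2\epsilon$, and define
\begin{align*}
Y_1=\ts+\sigma G_1,\qquad Y_2=Y_1+W,\qquad Y_3=Y_2+Z-\sigma G_1=Y-\sigma R^{1/2}G_2 .
\end{align*}
We bound the probability of failure of each inequality in the chain
\begin{align*}
f(\ts)\le q(Y_2)\le q^{z_0}(Y_3)\le f_M^z(Y).
\end{align*}

\emph{First inequality.} If it fails, then $F_{Y_2}(f(\ts)-)\ge1-\delta$ by \eqref{eq:q}. Hence either
\begin{align*}
F_{Y_1}(f(Y_1-\sigma G_1)-)\ge1-2\delta\qquad\text{or}\qquad d(F_{Y_1+W},F_{Y_1})>\delta .
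\end{align*}
Replace $Y_1$ by $\ts$ in both events. The first then has probability at most $2\delta$, because $f(x-\sigma G_1)$ has distribution function $F_x$. The second has probability $o(1)$ by Lemma \ref{lem:stable} and Markov's inequality. The total is at most $2\delta+o(1)$.

\emph{Second inequality.} The increment $Y_3-Y_2$ has distribution $N(0,(1+\sigma^2)I)$. Apply Lemma \ref{lem:step} to the function $q$, with the identity matrix and $D=\sigma G_1+W$. The probability of failure is at most $\Phi(-z_0/\sqrt{1+\sigma^2})+o(1)$.

\emph{Third inequality.} For fixed $y$ and $M$, define
\begin{align*}
\kappa(y,M)=P\{f_M^{z_0}(y+\sigma M^{1/2}G)>f_M^z(y)\}.
\end{align*}
Apply Lemma \ref{lem:step} with $g=f_M^{z_0}$, $r=z-z_0$, $D=\xi+\sigma M^{1/2}G$ and the normal vector $-G$. It gives $E\kappa(Y,M)\le\Phi\{-(z-z_0)/\sigma\}+o(1)$, and so
\begin{align*}
P\{\kappa(Y,M)\ge\delta/2\}\le2\delta^{-1}\Phi\{-(z-z_0)/\sigma\}+o(1).
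\end{align*}
It remains to consider the event
\begin{align}\label{eq:event}
\{f_M^z(Y)<q^{z_0}(Y_3),\ \kappa(Y,M)<\delta/2\},
\end{align}
which is determined by $(Y_3,M,G_2)$. Replace $Y_3$ by $\ts$ and condition on $\ts=x$. In the event, $Y$ then becomes $Y'=x+\sigma R^{1/2}G_2$.

Take any $t<q^{z_0}(x)$, and choose a nonrandom $v$ with $|v|<z_0$ and $q(x+v)>t$. By \eqref{eq:q}, the set $A=\{f>t\}$ has $\gamma_{x+v,\sigma^2I}(A)\ge\delta$. Since $|M^{1/2}v|<z_0$, we have $f_M^{z_0}(y)>t$ whenever $y+Mv\in A$. Consequently
\begin{align*}
f_M^z(Y')\le t\quad\Longrightarrow\quad\kappa(Y',M)\ge\gamma_{Y'+Mv,\,\sigma^2M}(A).
\end{align*}
Now $Y'+Mv=x+v+\sigma R^{1/2}(G_2-R^{1/2}v/\sigma)$. Shifting a standard normal vector changes its distribution, in total variation, by at most the length of the shift. We may therefore delete $R^{1/2}v/\sigma$ at cost $E|R^{1/2}v|/\sigma\le\epsilon z/\sigma$. Lemma \ref{lem:thin} at the point $x+v$, with Chebyshev's inequality, then gives
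\begin{align*}
P\{f_M^z(Y')\le t,\ \kappa(Y',M)<\delta/2\}\le\epsilon z/\sigma+\epsilon^2/\delta^2 .
\end{align*}
Let $t$ increase to $q^{z_0}(x)$ and integrate over $x$. This shows that \eqref{eq:event} has probability $o(1)$.

Adding the three bounds, we obtain
\begin{align*}
P\{f(\ts)>f_M^z(Y)\}\le2\delta+\Phi\Big(\frac{-z_0}{\sqrt{1+\sigma^2}}\Big)+\frac2\delta\,\Phi\Big(-\frac{z-z_0}{\sigma}\Big)+o(1).
\end{align*}
Let $\epsilon\to0$, then $\sigma\to0$, and finally $\delta\to0$ and $z_0\to z$.
\end{proof}

\begin{mylemma}\label{lem:calib}
Assume \eqref{eq:A}. Define $\Pi$ as in Lemma \ref{lem:prior} and $H_f$ by \eqref{eq:pit}. Then $\sup_{0\le t\le1}|P(H_f\le t)-t|=o(1)$.
\end{mylemma}
\begin{proof}
Write $F_x=F_{x,I}$. Fix $x$ and an integer $N\ge2$, and let $t_j$ be the $j/N$ quantile of $F_x$ for $1\le j<N$. By monotonicity, the distance of any distribution function from $F_x$ is at most $1/N$ plus the largest discrepancy in the values and left limits at the $t_j$. Applying Lemma \ref{lem:thin} to the sets $\{f\le t_j\}$ and $\{f<t_j\}$ gives
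\begin{align}\label{eq:grid}
E\,d(F_{x+R^{1/2}G_2,\,M},F_x)\le1/N+\epsilon\sqrt{N/2}.
\end{align}
With $N$ of order $1/\epsilon$, this is $o(1)$ uniformly in $x$.

Put $Y_1=Y+R_+^{1/2}G_1$ and $Y_2=Y_1-R^{1/2}G_2$. Because $\hat M=M+R_+$, the function $F_{Y,\hat M}$ is the average of $F_{Y_1,M}$ over $G_1$. By convexity and the triangle inequality,
\begin{align*}
E\,d(F_{Y,\hat M},F_{\ts+Z})\le E\,d(F_{Y_2+R^{1/2}G_2,\,M},F_{Y_2})+E\,d(F_{Y_2},F_{\ts+Z}).
\end{align*}
In the first term, replace $Y_2$ by $\ts$ and use \eqref{eq:grid}. In the second, $Y_2=\ts+Z+W$ with $\|W\|\le3\epsilon$, so we replace $\ts+Z$ by $\ts$ and use Lemma \ref{lem:stable}. Both terms are $o(1)$.

Since $E\hat M\preceq(1+\epsilon^2)I$, Lemma \ref{lem:prior} now gives $E|H_f-H_0|=o(1)$, where
\begin{align*}
H_0=(1-\zeta)F_{\ts+Z}(f(\ts)-)+\zeta F_{\ts+Z}(f(\ts)).
\end{align*}
Regard $H_0$ as a function of $(\ts+Z,Z,\zeta)$, and replace $\ts+Z$ by $\ts$. The result is exactly uniform, because $f(x-Z)$ has distribution function $F_x$. Hence the distribution of $H_0$ is within total variation distance $\rho$ of the uniform distribution, and the lemma follows.
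\end{proof}

\section{Regression Results}\label{app:reg}

We now verify \eqref{eq:A} in the regression model. Dividing the responses and the design by $s$ leaves $Q$, $\Sigma$, $\hat\Sigma$ and $h$ unchanged, so we take $s=1$. Then $1\le\sigma_i^2\le K^{1/2}$ and $X^TX\preceq B\preceq K^{1/2}X^TX$. Put
\begin{align*}
\Gamma=B^{-1/2}X^TX,\qquad a_i=\sigma_iB^{-1/2}x_i,\qquad\eta_i=e_i/\sigma_i,\qquad\xi=\Gamma(\hat\theta-\ts)=\sum_{i=1}^na_i\eta_i .
\end{align*}
The $\eta_i$ have mean zero, variance one and fourth moment at most $K$. Also
\begin{align*}
\sum_{i=1}^na_ia_i^T=I,\qquad b=\max_i|a_i|^2\le K^{1/2}h,\qquad\Gamma^{-1}\Gamma^{-T}=\Sigma .
\end{align*}
In particular, the trace of the Fisher information of the distribution of $\Gamma\ts$ is $\tr(\Sigma\I)=\rho^2$.

\begin{mylemma}\label{lem:couple}
The errors can be constructed jointly with a vector $Z\sim N(0,I)$ so that $\|\xi-Z\|^2\le12K^{1/2}b^{1/4}$.
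\end{mylemma}
\begin{proof}
By Skorokhod's embedding \citep[Theorem 37.6]{billingsley1995}, we may take $\eta_i=\beta_i(T_i)$. Here the $\beta_i$ are independent Brownian motions, and $T_i$ is a stopping time for $\beta_i$ with $ET_i=1$ and $ET_i^2\le4K$. The martingale $\sum_ia_i\beta_i(t\wedge T_i)$ converges to $\xi$ in $L^2$. Its quadratic variation has derivative
\begin{align*}
C_t=\sum_{i=1}^n1\{t\le T_i\}\,a_ia_i^T .
\end{align*}
By Doob's representation theorem \citep[Theorem 18.12]{kallenberg2002}, there is a $p$-dimensional Brownian motion $\beta$, on an extended space, for which $\xi=\int_0^\infty C_t^{1/2}d\beta_t$. Let $\bar C_t=EC_t$ and $Z=\int_0^\infty\bar C_t^{1/2}d\beta_t$. Since $\int_0^\infty\bar C_t\,dt=I$, the vector $Z$ is standard normal. For a unit vector $u$, It\^o's isometry gives
\begin{align}\label{eq:ito}
E\{u^T(\xi-Z)\}^2=\int_0^\infty E|(C_t^{1/2}-\bar C_t^{1/2})u|^2\,dt .
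\end{align}
The integrand is at most $4u^T\bar C_tu\le4\max_iP(T_i\ge t)\le16K/t^2$.

For a second bound, we use the identity
\begin{align*}
C_t^{1/2}-\bar C_t^{1/2}=c_0\int_0^\infty\lambda^{1/2}\big\{(\bar C_t+\lambda I)^{-1}-(C_t+\lambda I)^{-1}\big\}\,d\lambda ,
\end{align*}
where $1/c_0=\int_0^\infty\lambda^{-1/2}(1+\lambda)^{-1}d\lambda>3$. The matrix in braces has operator norm at most $1/\lambda$, and it equals $(C_t+\lambda I)^{-1}(C_t-\bar C_t)(\bar C_t+\lambda I)^{-1}$. By independence of the $T_i$, every nonrandom $w$ satisfies
\begin{align*}
E|(C_t-\bar C_t)w|^2\le\sum_{i=1}^n|a_i|^2(a_i^Tw)^2\le b|w|^2 .
\end{align*}
Take $w=(\bar C_t+\lambda I)^{-1}u$. Minkowski's inequality gives
\begin{align*}
\big\{E|(C_t^{1/2}-\bar C_t^{1/2})u|^2\big\}^{1/2}\le\frac13\int_0^\infty\min(\lambda^{-1/2},b^{1/2}\lambda^{-3/2})\,d\lambda=\frac43b^{1/4}.
\end{align*}
Thus \eqref{eq:ito} is at most $\int_0^\infty\min(2b^{1/2},16K/t^2)\,dt=2(32K)^{1/2}b^{1/4}\le12K^{1/2}b^{1/4}$.
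\end{proof}

\begin{mylemma}\label{lem:meat}
Let $\hat e_i=y_i-x_i^T\hat\theta$. For $z\ge0$, define
\begin{align*}
r_i=\sigma_i^{-1}\max\big(|\hat e_i|-zK^{1/4}h^{1/2},\,0\big),\qquad\hat M_z=\sum_{i=1}^nr_i^2a_ia_i^T .
\end{align*}
Then $\hat M_z$ is a function of the errors, and $E|(\hat M_z-I)u|\le Ch^{1/2}$ for every unit vector $u$, where $C$ depends only on $K$ and $z$.
\end{mylemma}
\begin{proof}
We have $\hat e_i=e_i-\sum_jh_{ij}e_j$, which does not involve $\ts$. By independence,
\begin{align*}
E\Big(\sum_jh_{ij}e_j\Big)^4\le3K\Big(\sum_jh_{ij}^2\Big)^2\le3Kh^2 .
\end{align*}
The $L^4$ norm of $r_i-|\eta_i|$ is therefore at most $\Delta=(3^{1/4}+z)K^{1/4}h^{1/2}$. By the Cauchy--Schwarz inequality, the $L^2$ norm of $r_i^2-\eta_i^2$ is at most $\Delta(\Delta+2K^{1/4})$. Now write
\begin{align*}
(\hat M_z-I)u=\sum_i(r_i^2-\eta_i^2)(a_i^Tu)a_i+\sum_i(\eta_i^2-1)(a_i^Tu)a_i .
\end{align*}
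Since $\sum_ia_ia_i^T=I$, we have $|\sum_ic_ia_i|^2\le\sum_ic_i^2$ for all real $c_i$. So the first sum has mean square at most $\Delta^2(\Delta+2K^{1/4})^2$. The second has independent centered terms, and its mean square is at most $Kb\le K^{3/2}h$. The result follows because $h\le1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
We apply the lemmas of Appendix A to the parameter $\Gamma\ts$ and the function $\tilde f(x)=f(\Gamma^{-1}x)$, so that $Y=\Gamma\hat\theta$. Construct the errors and $Z$ as in Lemma \ref{lem:couple}, independently of $\ts$. Under (C1)--(C3), Lemmas \ref{lem:couple} and \ref{lem:meat} show that $(\xi,Z,\hat M_z)$ satisfies \eqref{eq:A} with $\epsilon\to0$, for each fixed $z\ge0$.

(a) Take $\hat M=\hat M_z$, and define $M$ as after \eqref{eq:A}. Let $|v|<z$, $w=M^{1/2}v$ and $\theta=\hat\theta+\Gamma^{-1}w$. We claim that $\theta\in\mathcal R_z$. Since $|w|\le z$,
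\begin{align*}
|x_i^T(\theta-\hat\theta)|\le z(x_i^T\Sigma x_i)^{1/2}\le zK^{1/4}h^{1/2}.
\end{align*}
Hence $|y_i-x_i^T\theta|\ge\sigma_ir_i$, and $B^{-1/2}V(\theta)B^{-1/2}\succeq\hat M_z\succeq M$. Also $B^{-1/2}S(\theta)=-w$. For every $u$, it follows that
\begin{align*}
\{u^TB^{-1/2}S(\theta)\}^2=(u^TM^{1/2}v)^2\le z^2u^TMu\le z^2u^TB^{-1/2}V(\theta)B^{-1/2}u ,
\end{align*}
which proves the claim. Consequently $U_z\ge\tilde f_M^z(Y)$, and Lemma \ref{lem:profile} gives the one-sided bound. Applying it to $f$ and $-f$ gives the two-sided bound.

(b) We have $\Gamma\hat\Sigma\Gamma^T=B^{-1/2}V(\hat\theta)B^{-1/2}=\hat M_0$. In the new coordinates, \eqref{eq:post} is therefore the measure in Lemma \ref{lem:calib} with $\hat M=\hat M_0$, and that lemma gives the result.

(c) Pass to a subsequence on which $h$ is bounded away from zero, and number the observations so that $h_{11}=h$. Let $e_1$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$, and let the other errors be standard normal. Then (C1) holds with $s=1$ and $K=6$. For $f(\theta)=x_1^T\theta$, the difference $f(\hat\theta)-f(\ts)$ is the sum of $he_1$ and an independent $N(0,h(1-h))$ variable. With $a=\{h/(1-h)\}^{1/2}\in(0,\infty]$,
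\begin{align*}
P\{f(\ts)\le f(\hat\theta)\}=\tfrac13\Phi(2a)+\tfrac23\Phi(-a).
\end{align*}
The right side equals $1/2$ at $a=0$ and is strictly decreasing in $a$. Along the subsequence it is thus at most $1/2-2\delta$, for some $\delta>0$.

Under $N(\hat\theta,\hat\Sigma)$, the set $\{f\le f(\hat\theta)\}$ has probability at least $1/2$. Since $E\hat e_i^2\le K^{1/2}$, we have $E\hat M_0\preceq K^{1/2}I$. Lemma \ref{lem:prior} and (C3) then show that $\Pi\{f\le f(\hat\theta)\}>1/2-\delta$ with probability tending to one. On that event, $H_f\le1/2-\delta$ implies $f(\ts)\le f(\hat\theta)$. Therefore $P(H_f\le1/2-\delta)\le1/2-2\delta+o(1)$, and the conclusion of (b) fails.
\end{proof}

\end{document}
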